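# A ZERO–ONE LAW FOR INDIVIDUAL FORECASTS FROM CROSS-SECTIONAL SNAPSHOTS WITH A SHARED TIME-DEPENDENT FiLM BACKBONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every unit is observed once, an individual forecast must rely on structure in the model. CADENCE lets $K$ subgroups share one time-dependent vector field on $\mathbb R^q$, each through its own coordinate-wise scale and shift (FiLM). Its analysis assumes that this backbone is known or identifiable. We determine what the sharing itself identifies. We assume an analytic reference model, one positive baseline density per subgroup, and known modulations with scales in general position, and we let the backbone be unknown on a bounded region. For $K\ge q$ the snapshot marginals determine the backbone. For $K<q$, any $K$ unrelated, smooth, compactly supported, marginal-preserving changes of the subgroup dynamics can be imitated by changing the one backbone. The imitation keeps every marginal exactly and approximates all trajectories uniformly. Consequently, as the sample size and then the class of backbones grow, minimax skill against the subgroup mean tends to one if $K\ge q$ and to zero if $K<q$. Below the threshold, under an integrability condition, tanh backbones with $m$ free hidden units need more than $\exp(m^a)$ snapshots to guarantee any fixed positive skill, for every $a<1/(q+1)$ and all large $m$.

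## 1 Introduction

Cross-sectional data show how a population moves, and many individual motions produce the same population motion. CADENCE (Anonymous, 2026) forecasts individuals from such data by routing them to subgroups whose dynamics are modulated copies of one backbone. Its Theorem 1 identifies the subgroup parameters in a finite-dimensional class. The backbone must either be known or satisfy a joint observability assumption, $\mathrm{FOA_j}$. We ask how far these assumptions can be removed.

There is reason to expect gradual progress. When several populations follow an identical field, their density ratios are conserved along trajectories, so each further population can fix one more coordinate of an individual's future. **With generic FiLM scales there is no such gradual gain: in the setting of Tab. 1, $q-1$ subgroups guarantee no individual skill, and $q$ subgroups allow consistent forecasts.**

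| Sharing | Subgroups | What the marginals force on individuals |
|---|---|---|
| Identical field | $K\ge2$ | Density ratios are conserved (known) |
| FiLM, generic scales | $K<q$ | No more than without sharing, up to uniform approximation (Thm. 1) |
| FiLM, generic scales | $K\ge q$ | The entire trajectory (Thm. 2) |

Table 1: Information supplied by sharing. The FiLM rows concern time-dependent, compactly supported changes to an analytic model with known modulations.

**Mechanism.** Preserving $K$ marginal paths imposes $K$ linear differential equations on the $q$ components of a backbone change. For $K<q$ these equations have exact, localised, high-frequency solutions. Interacting waves create a slow drift whose strength in a subgroup is a polynomial in that subgroup's scales. Polynomial interpolation then lets the one backbone steer each subgroup separately. Our contributions, under the assumptions of Secs. 2–3, are:

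1. **Flexibility below a sharp threshold.** For $K<q$, shared-backbone models with exactly the observed marginals are dense among unshared models with those marginals. For $K\ge q$ there is only one such shared-backbone model. Both statements concern compactly supported changes (Theorems 1–2).
2. **A zero–one law for skill.** The limiting minimax skill against the subgroup mean is $\mathbf 1\{K\ge q\}$. The lower bound on error holds around every reference model we allow (Theorem 3).
3. **A lower bound for finite networks.** For $K<q$ and marginals with integrable gradients, the sample size needed for a fixed positive worst-case skill grows faster than every polynomial in the width (Theorem 4).

## 2 Problem Formulation

Let $q\ge2$ and $I=[0,T]$. A unit belongs to a *leaf*, or subgroup, $\lambda\in\{1,\dots,K\}$ with probability $\pi_\lambda>0$. Its latent state starts from a baseline density $\rho^0_\lambda$ and follows the FiLM dynamics (Perez et al., 2018)

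$$\dot z=S_\lambda\, g(z,t)+b_\lambda,\qquad S_\lambda=\operatorname{diag}(s_{\lambda1},\dots,s_{\lambda q}). \tag{1}$$

This is CADENCE's theory-matched configuration (its App. J.5), with hard routing and one baseline per leaf. The data are $N$ independent triples $(\lambda,t,Z_t)$, with $t$ uniform on $I$ and independent of the unit.

We fix a reference backbone $g_*$, put $h_\lambda=S_\lambda g_*+b_\lambda$, and write $\rho_\lambda(z,t)$ for the resulting marginal densities. The true backbone is $g_*+u$, and **only $u$ is unknown**. The learner is given the latent frame, leaf labels, baselines, scales, shifts and $g_*$. Observations carry no noise.

The following form of the Liouville argument is standard; compare CADENCE's Prop. 4.

**Proposition 1 (Liouville criterion).** *Let $f,f'$ be $C^2$ fields on $\mathbb R^q\times I$, globally Lipschitz in $z$, that transport the same positive $C^1$ baseline to $\rho,\rho'$. Then*

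$$\|\rho'_t-\rho_t\|_{L^1}\le\int_0^T\big\|\nabla\cdot\big(\rho\,(f'-f)\big)(\cdot,r)\big\|_{L^1}\,dr .$$

*Moreover, $\rho'=\rho$ if and only if $\nabla\cdot(\rho(f'-f))\equiv0$.*

All proofs are in App. B. The smooth, compactly supported changes that the data cannot see therefore form the spaces

$$\mathcal X=\{(v_1,\dots,v_K):\ v_\lambda\in C_c^\infty(\mathbb R^q\times I;\mathbb R^q),\ \nabla\cdot(\rho_\lambda v_\lambda)=0\},$$

$$\mathcal N=\{u\in C_c^\infty(\mathbb R^q\times I;\mathbb R^q):\ u^\sharp:=(S_1u,\dots,S_Ku)\in\mathcal X\}.$$

In $\mathcal X$ the leaves change independently, and in $\mathcal N$ they continue to share a backbone. Fields need not vanish at the endpoints of $I$.

Let $\Phi^{v,\lambda}_{t,\tau}$ be the flow of $h_\lambda+v_\lambda$ from time $\tau$ to time $t$, and write $\Phi^{u,\lambda}$ when $v=u^\sharp$. We compare models through

$$\operatorname{dist}(v,v')=\max_\lambda\ \sup_{z\in\mathbb R^q,\ 0\le\tau\le t\le T}\big|\Phi^{v,\lambda}_{t,\tau}(z)-\Phi^{v',\lambda}_{t,\tau}(z)\big| .$$

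Grönwall's inequality gives

$$\operatorname{dist}(v,v')\le C_v\|v-v'\|_\infty, \tag{2}$$

where $C_v$ depends only on $T$ and the Lipschitz constants of the fields $h_\lambda+v_\lambda$.

## 3 Structural Assumptions

**Assumption 1 (Analytic Reference Model, ARM).** *The backbone $g_*$ is real-analytic near $\mathbb R^q\times I$ and globally Lipschitz in $z$, uniformly on $I$. Each baseline is positive and real-analytic, with finite second moment.*

Networks with tanh or SiLU activations and Gaussian-mixture baselines satisfy ARM. Analytic fields have analytic flows, so each $\rho_\lambda$ is positive and analytic near $\mathbb R^q\times I$. The baselines need no symmetry and no genericity.

**Assumption 2 (General Position of Scales, GPS).** *For the $K\times q$ matrix $\mathbf S=(s_{\lambda j})$: **(a)** every maximal minor is nonzero; **(b)** for each $j\ne l$, the $K$ products $s_{\lambda j}s_{\lambda l}$ are nonzero and pairwise distinct.*

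GPS excludes a proper algebraic set. It therefore holds for almost all scales, including some arbitrarily close to the unmodulated value $S_\lambda=\mathrm{Id}$.

## 4 Identifiability Analysis

**Theorem 1 (Flexibility below the threshold).** *Assume ARM, GPS and $K<q$.*

*(i) For every $v\in\mathcal X$ and $\varepsilon>0$ there is $u\in\mathcal N$ with $\operatorname{dist}(u^\sharp,v)<\varepsilon$.*

*(ii) Let $\gamma_1,\dots,\gamma_n:I\to\mathbb R^q$ be smooth curves that occupy distinct points at each time, and assign them arbitrary leaves $\lambda_1,\dots,\lambda_n$. There is $u\in\mathcal N$ such that each $\gamma_a$ is exactly a trajectory of leaf $\lambda_a$ under the backbone $g_*+u$.*

For example, one backbone can stir the first leaf by any prescribed marginal-preserving flow of compact support, while all trajectories in the other leaves stay within $\varepsilon$ of the originals. The law of the data does not change.

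**Key mechanism (full steps in Apps. B.2–B.4).** We first build a differential operator that turns arbitrary local test functions into elements of $\mathcal N$. Applied to an oscillating function, it gives a wave with one polarisation. One Lie bracket produces all transverse polarisations, and further brackets separate the leaves. A last bracket between opposite frequencies removes the oscillation. Fast modulation in time realises these brackets without leaving $\mathcal N$.

**Theorem 2 (Rigidity from the threshold on).** *Assume ARM and $\operatorname{rank}\mathbf S=q$, which GPS implies when $K\ge q$. If $u,u'$ are compactly supported $C^2$ fields and $g_*+u$, $g_*+u'$ generate the same marginals in every leaf, then $u=u'$.*

**Scope.** For $K<q$, Theorem 1 shows that $\mathrm{FOA_j}$ fails on a one-parameter family $g_*+\theta u$ through every model satisfying ARM and GPS. GPS cannot simply be deleted, because with identical modulations no trajectory can cross a level set of $\rho_2/\rho_1$. Compact support cannot be deleted from Theorem 2 (Remark 2).

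## 5 Limits on Forecast Skill

Fix a non-constant Lipschitz decoder $\mathrm{Dec}:\mathbb R^q\to\mathbb R^p$. Draw an independent test unit, and draw $(\tau,t)$ uniformly from $\{0\le\tau<t\le T\}$. A *forecaster* $\hat x$ is any measurable function of the training data and $(\lambda,\tau,t,Z_\tau)$. Under the backbone $g_*+u$, put

$$R_N(\hat x,u)=\mathbb E\big|\mathrm{Dec}(Z_t)-\hat x\big|^2,\qquad V(u)=\mathbb E\big|\mathrm{Dec}(Z_t)-\mathbb E[\mathrm{Dec}(Z_t)\mid\lambda,t]\big|^2 .$$

The skill $\mathrm{SS}_N(\hat x,u)=1-R_N(\hat x,u)/V(u)$ is the population form of CADENCE's score, pooled over leaves. The true leaf mean scores zero and an exact forecast scores one.

Let $\mathcal U_M$ consist of the fields $u$ supported in $[-M,M]^q\times I$ with $\|u\|_{C^3}\le M$. Define

$$\mathrm{SS}^*(M,N)=\sup_{\hat x}\ \inf_{u\in\mathcal U_M}\mathrm{SS}_N(\hat x,u).$$

**Theorem 3 (Zero–one law).** *Under ARM and GPS,*

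$$\lim_{M\to\infty}\ \lim_{N\to\infty}\mathrm{SS}^*(M,N)=\begin{cases}0,&K<q,\\[2pt] 1,&K\ge q.\end{cases}$$

*For $K\ge q$ the inner limit is one for every $M$. For $K<q$ and $\varepsilon>0$, there is a finite subset of $\mathcal N$ such that every forecaster, at every sample size, has skill at most $\varepsilon$ on one of its members.*

A finite-dimensional class may avoid these exact alternatives, but a wide network approximates them closely. Let $\mathrm{Net}_m$ be the class of two-hidden-layer networks

$$u(z,t)=\sum_{r=1}^m a_r\tanh(w_r\cdot y+\beta_r),\qquad y=(\tanh z_1,\dots,\tanh z_q,\tanh t),\quad a_r\in\mathbb R^q .$$

**Theorem 4 (Finite networks).** *Assume ARM, GPS, $K<q$, and $\int_I\int|\nabla\rho_\lambda|\,dz\,dt<\infty$ for every leaf. For $\varepsilon>0$ and $0<a<1/(q+1)$ there are constants $C,m_0$ with the following property. If $m\ge m_0$ and $N\le\exp(m^a)$, then every forecaster has skill at most $\varepsilon$ at some $u\in\mathrm{Net}_m$ with $\|u\|_{C^3}\le C$.*

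The integrability condition holds, for instance, for a tanh network $g_*$ with Gaussian-mixture baselines. The bound applies whether or not the network class satisfies $\mathrm{FOA_j}$. The alternative fields are bounded in $C^3$ independently of $m$, but we do not bound their weights.

## 6 Related Work

**Identifiability from Marginals.** That one population can hide circulation is well known (Weinreb et al., 2018; Berman et al., 2026). CADENCE's Prop. 1 gives a rotating Gaussian example, and its App. B.7 notes that a nonparametric class is not identifiable in general. Guan et al. (2024) characterise identifiability for linear stochastic equations.

The closest results constrain one unmodulated field by several densities. Botvinick-Greenhouse & Yang (2026) show that more than $2q+1$ generic densities determine a field on a compact manifold. Nguyen & Malysheva (2026) show that invisible fields are orthogonal to all differences of scores. For generic Gaussian shapes with a common mean, they prove that $q$ constraints are necessary and sufficient to remove all polynomial invisible fields. Both arguments use density ratios, which FiLM dynamics need not conserve. Theorem 1 goes beyond the existence of invisible fields by determining the closure of the motions they generate. We know of no earlier result of this kind for coupled subgroups.

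**Underdetermined Differential Equations.** Solving underdetermined linear systems by differential operators is an idea of Gromov (1986, §2.3.8). Compactly supported solutions are studied for constant coefficients by Härkönen et al. (2021) and for underdetermined elliptic operators by Delay (2012). Our operator has variable coefficients, and for $K\ge2$ its symbol is not surjective on the coordinate axes. Lemma 1 is an explicit use of the standard method of good filtrations (Kashiwara, 1995).

**Geometric Control.** Realising Lie brackets by fast oscillation is classical (Kurzweil & Jarník, 1987). Generating new frequencies by brackets follows Agrachev & Sarychev (2005); see Agrachev & Kazandjian (2026) for volume-preserving flows. Separating copies of a system by polynomials in a parameter is the method of ensemble control (Li & Khaneja, 2006; Agrachev et al., 2016). Here the controls must also solve $K$ weighted divergence equations exactly, and the new step is to show that such controls still generate a dense Lie algebra.

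## 7 Discussion and Limitations

In the setting studied, a shared backbone can replace a parametric restriction exactly when there are at least as many leaves as latent dimensions. Ignoring scratch coordinates, CADENCE's benchmarks BM1, BM2 and BM5 have $(K,q)=(3,2),(3,3),(3,2)$ and meet this count. BM4, BM6 and BM7 have $(3,10),(2,100),(2,200)$ and do not. Our bounds are worst-case and do not contradict the reported accuracy. They show that a guarantee below the threshold needs a further restriction on the backbone.

**Limitations.** The alternatives depend on time, as CADENCE's backbone may. Autonomous backbones are not covered, nor are baselines that vary with context inside a leaf. The positive results assume known modulations and a backbone known outside a bounded region. We give no rate in $M$ for Theorem 3, and we do not know whether Theorem 1 holds for all smooth, non-analytic reference models.

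## A Claims and Supporting Proofs

| Claim | Proof | Scope |
|---|---|---|
| Shared models are dense in unshared ones | B.2–B.4 | ARM, GPS, $K<q$; compactly supported changes |
| The backbone is unique | B.5 | ARM, $\operatorname{rank}\mathbf S=q$; compactly supported changes |
| Limiting skill is zero or one | B.6 | ARM, GPS; Lipschitz decoder; $N\to\infty$ before $M\to\infty$ |
| Networks need more than $\exp(m^a)$ samples | B.7 | ARM, GPS, $K<q$; Lipschitz decoder; integrable $\nabla\rho_\lambda$; unrestricted weights |

Table 2: Location and scope of the proofs. Scales and shifts are known throughout.

## B Proofs of Theoretical Results

### B.1 Proof of Proposition 1

The difference $\delta=\rho'-\rho$ is $C^1$, vanishes at time zero, and satisfies

$$\partial_t\delta+\nabla\cdot(\delta f')=-\nabla\cdot(\rho(f'-f))=:e .$$

Let $\Psi_t$ be the flow of $f'$, with Jacobian determinant $J_t$. Then $\frac{d}{dt}[\delta(\Psi_t,t)J_t]=e(\Psi_t,t)J_t$. Integrating in time and changing variables in space gives the bound. Thus $e=0$ implies $\delta=0$, and the displayed equation gives the converse. □

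### B.2 Exact Local Potentials

Apps. B.2–B.4 assume ARM, GPS and $K<q$. Define

$$(Lu)_\lambda=\rho_\lambda^{-1}\nabla\cdot(\rho_\lambda S_\lambda u)=\sum_j s_{\lambda j}\big(\partial_j+\partial_j\log\rho_\lambda\big)u_j .$$

This operator has analytic coefficients and principal symbol $\mathbf S\operatorname{diag}(\xi)$, where $\partial_j$ has symbol $\xi_j$.

By GPS(a), $\mathbf S$ keeps rank $K$ when any one column is deleted. Hence no coordinate vanishes identically on $\ker\mathbf S$, and we can fix $c\in\ker\mathbf S$ with all $c_j\ne0$. Define the polynomials

$$\Delta(\xi)=\xi_1\cdots\xi_q,\qquad p(\xi)=\big(c_j\Delta(\xi)/\xi_j\big)_{j=1}^q .$$

**Lemma 1 (Exact potential).** *Every point of $\mathbb R^q\times I$ has an open neighbourhood $W\subset\mathbb R^{q+1}$ carrying a column $P$ of $q$ differential operators in $z$, with analytic coefficients, such that $LP=0$ and $P$ has principal symbol $\Delta^np$ for some $n\ge0$.*

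*Proof.* Let $\mathcal O$ be the ring of real-analytic germs in $(z,t)$ at the point. Let $\mathcal D$ be the ring of differential operators in $z$ with coefficients in $\mathcal O$. The ring $\mathcal O$ is Noetherian, hence so is $\mathcal O[\xi]$. The order of a matrix of operators means the largest order of an entry.

**Step 1 (Bounded loss of order).** We claim there is an integer $\kappa\ge0$ such that every $E\in L\mathcal D^q$ of order at most $d$ equals $LQ$ for some $Q\in\mathcal D^q$ of order at most $d+\kappa$.

The principal symbols of nonzero elements of $L\mathcal D^q$ generate a submodule of $\mathcal O[\xi]^K$. Finitely many of them suffice, say those of $G_a=LQ_a$. Let $\kappa=\max_a\operatorname{ord}Q_a$.

Suppose $E$ has order $d$. Its principal symbol is a combination of those of the $G_a$, with coefficients homogeneous of degrees $d-\operatorname{ord}G_a$. Choose $T_a\in\mathcal D$ with these coefficients as principal symbols, taking $T_a=0$ for zero coefficients. Then $E-\sum_aG_aT_a$ lies in $L\mathcal D^q$ and has order less than $d$, while $\sum_aQ_aT_a$ has order at most $d+\kappa$. Induction on $d$ proves the claim.

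**Step 2 (Approximate potentials).** Choose a constant matrix $B$ with $\mathbf SB=\mathrm{Id}_K$. Let $R$ be the constant-coefficient operator with full symbol $\operatorname{diag}(\Delta/\xi_j)B$. It has order $q-1$, and

$$LR=\Delta(\partial)\,\mathrm{Id}_K+H,\qquad \operatorname{ord}H\le q-1 .$$

Define

$$P_0=p(\partial),\qquad E_n=LP_n,\qquad P_{n+1}=P_n\Delta(\partial)-RE_n .$$

Since $\mathbf S\operatorname{diag}(\xi)p=\Delta\,\mathbf Sc=0$, we have $\operatorname{ord}E_0\le q-1$. Also

$$E_{n+1}=E_n\Delta(\partial)-\Delta(\partial)E_n-HE_n .$$

The leading terms of the commutator cancel, so induction gives $\operatorname{ord}E_n\le(n+1)(q-1)$. In particular,

$$\operatorname{ord}(RE_n)\le(n+2)(q-1)<(n+2)q-1 .$$

A second induction shows that $P_n$ has order $(n+1)q-1$ and principal symbol $\Delta^np$.

**Step 3 (Exact correction).** Take $n=\kappa+1$. By Step 1, $E_n=LQ$ with

$$\operatorname{ord}Q\le(n+1)(q-1)+\kappa=(n+1)q-2 .$$

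Then $P=P_n-Q$ satisfies $LP=0$ and has the same principal symbol as $P_n$. This identity involves finitely many germs, so it holds on a neighbourhood $W$. □

Let $\mathcal N_0$ be the span of all fields $P\varphi$, extended by zero and restricted to $\mathbb R^q\times I$. Here $P$ is any column of operators in $z$ with analytic coefficients and $LP=0$ on an open set $W$, and $\varphi\in C_c^\infty(W)$. Then $\mathcal N_0\subset\mathcal N$. Since $P$ does not differentiate in time, $\mathcal N_0$ is closed under multiplication by smooth functions of $t$.

### B.3 The Generated Lie Algebra

We take brackets $[X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X$ leaf by leaf, at fixed time. If $\nabla\cdot(\rho X)=\nabla\cdot(\rho Y)=0$, the product rule gives

$$[X,Y]^l=\rho^{-1}\sum_j\partial_j\big(\rho\,(X^jY^l-Y^jX^l)\big). \tag{3}$$

By antisymmetry $\nabla\cdot(\rho[X,Y])=0$, so $\mathcal X$ is a Lie algebra. Let $\mathfrak g\subset\mathcal X$ be the subalgebra generated by $\{u^\sharp:u\in\mathcal N_0\}$.

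**Lemma 2 (Density).** *Every element of $\mathcal X$ is a uniform limit of elements of $\mathfrak g$.*

*Proof.* **Step 0 (Reduction).** The Poincaré lemma with compact supports states that $H_c^{q-1}(\mathbb R^q)=0$ (Bott & Tu, 1982, §4). Its primitives are given by integral formulas, which preserve smooth dependence on $t$ and a common compact support. Hence each $v\in\mathcal X$ has

$$\rho_\lambda v_\lambda^l=\sum_j\partial_j\Omega_\lambda^{lj},$$

with $\Omega_\lambda$ antisymmetric, smooth and compactly supported.

Apply a partition of unity to the $\Omega_\lambda$. It then suffices to approximate tuples that vanish outside one leaf $\mu$ and satisfy

$$v_\mu^l=\rho_\mu^{-1}\sum_j\partial_j(\rho_\mu\varphi\,\Omega^{lj}), \tag{4}$$

where $\Omega$ is a constant antisymmetric matrix, $W$ is as in Lemma 1, and $\varphi\in C_c^\infty(W)$.

If $q=2$, then $K=1$. The potential $\rho_1^{-1}S_1^{-1}(\partial_2,-\partial_1)^\top$ shows that (4) already lies in $\mathfrak g$. From now on $q\ge3$, and $W$ and $P$ are fixed as in Lemma 1.

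**Step 1 (Waves).** Call $\zeta\in\mathbb R^q$ *regular* if none of its coordinates is zero. For regular $\zeta$, let $\Pi(\zeta)$ be the set of $w\in(\mathbb R^q)^K$ with the following property. For every real $\varphi\in C_c^\infty(W)$ there are tuples

$$e^{\mathrm ik\zeta\cdot z}A_k\in\mathfrak g+\mathrm i\mathfrak g\qquad(k=1,2,\dots)$$

with $\operatorname{supp}A_k\subset\operatorname{supp}\varphi$ and $A_k\to\varphi w$ uniformly with all derivatives. This is a real vector space, and complex conjugation gives $\Pi(-\zeta)=\Pi(\zeta)$.

Apply $P$ to $\varphi e^{\mathrm ik\zeta\cdot z}$ and divide by $(\mathrm ik)^{\operatorname{ord}P}\Delta(\zeta)^{n+1}$. With $a_{\lambda j}=s_{\lambda j}c_j$, this yields

$$\Big(\sum_j a_{\lambda j}\,e_j/\zeta_j\Big)_\lambda\in\Pi(\zeta),\qquad\text{where }\ \sum_ja_{\lambda j}=0 . \tag{5}$$

Suppose $\xi,\eta,\xi+\eta$ are regular, $w\in\Pi(\xi)$ and $w'\in\Pi(\eta)$. Then

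$$\big((w_\lambda\cdot\eta)\,w'_\lambda-(w'_\lambda\cdot\xi)\,w_\lambda\big)_\lambda\in\Pi(\xi+\eta). \tag{6}$$

To see this, choose $\psi\in C_c^\infty(W)$ equal to one on $\operatorname{supp}\varphi$, and amplitudes $A_k\to\varphi w$ and $B_k\to\psi w'$. Then (6) follows from

$$\tfrac1{\mathrm ik}\big[e^{\mathrm ik\xi\cdot z}A_k,\ e^{\mathrm ik\eta\cdot z}B_k\big]=e^{\mathrm ik(\xi+\eta)\cdot z}\Big((A_k\cdot\eta)B_k-(B_k\cdot\xi)A_k+\tfrac1{\mathrm ik}[A_k,B_k]\Big).$$

**Step 2 (New polarisations).** Fix a regular $\zeta$. For $x\in(0,1)^q$ set $\xi_j=x_j\zeta_j$ and $\eta_j=(1-x_j)\zeta_j$. Let $w,w'$ be the vectors (5) at $\xi,\eta$. Since $\sum_ja_{\lambda j}=0$,

$$w_\lambda\cdot\eta=\sum_j\frac{a_{\lambda j}}{x_j},\qquad w'_\lambda\cdot\xi=\sum_l\frac{a_{\lambda l}}{1-x_l}.$$

Thus (6) gives, for every $x$,

$$\sum_{j\ne l}\frac1{x_j(1-x_l)}\left(a_{\lambda j}a_{\lambda l}\Big(\frac{e_l}{\zeta_l}-\frac{e_j}{\zeta_j}\Big)\right)_\lambda\in\Pi(\zeta).$$

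The functions $1/(x_j(1-x_l))$, over ordered pairs $j\ne l$, are linearly independent. Indeed, multiplying a linear relation by $x_j(1-x_l)$ and letting $x_j\to0$, $x_l\to1$ isolates one coefficient. So every linear functional that vanishes on $\Pi(\zeta)$ vanishes on each coefficient tuple, and these tuples lie in $\Pi(\zeta)$.

Fix $j\ne l$, and put $J\zeta=\zeta_je_l-\zeta_le_j$ and $\sigma_\lambda=s_{\lambda j}s_{\lambda l}$. Because $c_jc_l\ne0$, we have shown that $(\sigma_\lambda J\zeta)_\lambda\in\Pi(\zeta)$ for every regular $\zeta$.

**Step 3 (Separating the leaves).** We claim that $(\sigma_\lambda^rJ\zeta)_\lambda\in\Pi(\zeta)$ for all $r\ge1$ and all regular $\zeta$. Assume this for $r$. Split $\zeta=\xi+\eta$ as in Step 2, with $x_j\ne x_l$, and apply (6) to $(\sigma_\lambda J\xi)_\lambda$ and $(\sigma_\lambda^rJ\eta)_\lambda$. As $J$ is antisymmetric, the result is

$$(J\xi\cdot\eta)\,\big(\sigma_\lambda^{r+1}J\zeta\big)_\lambda,\qquad J\xi\cdot\eta=\zeta_j\zeta_l(x_j-x_l)\ne0 .$$

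This proves the claim.

By GPS(b), some polynomial without constant term equals one at $\sigma_\mu$ and zero at the other $\sigma_\lambda$. Hence $\Pi(\zeta)$ contains the tuple with $J\zeta$ in leaf $\mu$ and zero elsewhere. As $j,l$ vary, the vectors $J\zeta$ span $\zeta^\perp$. Therefore $\Pi(\zeta)\supset(\zeta^\perp)^K$.

**Step 4 (Removing the oscillation).** Take $y,y'\in\zeta^\perp$. By Step 3, there are waves at frequencies $\zeta$ and $-\zeta$ whose amplitudes tend to $\varphi y$ and $\psi y'$ in leaf $\mu$, and to zero in the other leaves. In formula (3) their exponentials cancel before any derivative is taken. So the real part of their bracket, which lies in $\mathfrak g$, converges uniformly to the tuple (4) with $\Omega=y'y^\top-yy'^\top$.

These matrices span all antisymmetric matrices. Since $q\ge3$, any pair $y,y'$ has a nonzero common normal, and an arbitrarily small rotation makes that normal regular. The span is finite-dimensional, hence closed, so it contains $y'y^\top-yy'^\top$ for every pair. With Step 0, this completes the proof. □

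### B.4 Proof of Theorem 1

We include the classical averaging argument in the form we need.

**Lemma 3 (Averaging).** *Let $f$ be smooth on $\mathbb R^q\times I$ and globally Lipschitz in $z$. Let $X,Y$ be smooth and compactly supported. As $\omega\to\infty$, the flow of*

$$f+\sqrt{2\omega}\,\big(\cos(\omega t)X+\sin(\omega t)Y\big)$$

*converges to the flow of $f+[X,Y]$, uniformly in the initial point and both times.*

*Proof.* Let $z(r)$ solve the oscillating equation, and evaluate all fields at $(z(r),r)$. All error terms below are uniform, because $f$ is bounded on the supports of $X$ and $Y$. Integrating by parts and substituting the equation for $\dot z$ gives

$$\int_\tau^t\sqrt{2\omega}\,\big(X\cos\omega r+Y\sin\omega r\big)\,dr=\int_\tau^t\big([X,Y]+G_1\cos2\omega r+G_2\sin2\omega r\big)\,dr+O(\omega^{-1/2}),$$

where $G_1=DY\,X+DX\,Y$ and $G_2=DY\,Y-DX\,X$. Along the solution, $\frac d{dr}G_a=O(\sqrt\omega)$. A second integration by parts therefore bounds the two oscillating integrals by $O(\omega^{-1/2})$. Hence

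$$z(t)=z(\tau)+\int_\tau^t\big(f+[X,Y]\big)\,dr+O(\omega^{-1/2}),$$

and Grönwall's inequality for the fixed field $f+[X,Y]$ finishes the proof. □

**Part (i).** Put $\mathcal W_0=\{u^\sharp:u\in\mathcal N_0\}$ and $\mathcal W_{r+1}=\mathcal W_r+\operatorname{span}[\mathcal W_r,\mathcal W_r]$. These vector spaces are closed under multiplication by smooth functions of $t$, and their union is $\mathfrak g$.

An element of $\mathcal W_{r+1}$ has the form $w+\sum_{a=1}^n[X_a,Y_a]$ with $w,X_a,Y_a\in\mathcal W_r$. Apply Lemma 3 to the last bracket, with the same $\omega$ in all leaves. This expresses the element as a dist-limit of

$$\Big(w+\sqrt{2\omega}\,\big(\cos(\omega t)X_n+\sin(\omega t)Y_n\big)\Big)+\sum_{a=1}^{n-1}[X_a,Y_a],$$

whose first term is again in $\mathcal W_r$. By induction on $n$, $\mathcal W_{r+1}$ lies in the dist-closure of $\mathcal W_r$. So $\mathfrak g$ lies in the dist-closure of $\mathcal W_0$. By Lemma 2 and (2), so does $\mathcal X$. This proves (i), with $u\in\mathcal N_0$.

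**Part (ii).** Fix $(z_0,t_0)$, and let $\chi$ be a cutoff of small support that equals one near this point. For $P$ as in Lemma 1,

$$k^{-\operatorname{ord}P}\,P\big(\chi e^{k\xi\cdot(z-z_0)}\big)(z_0,t_0)\longrightarrow\Delta(\xi)^np(\xi).$$

These limits span $\mathbb R^q$ as $\xi$ ranges over regular vectors. Hence fields in $\mathcal N_0$ supported in any given neighbourhood of $(z_0,t_0)$ take every value at that point.

For each $t_0$, choose fields $U_{a,j}\in\mathcal N_0$ that equal $e_j$ at $(\gamma_a(t_0),t_0)$ and vanish near the other points $(\gamma_b(t_0),t_0)$. The $nq\times nq$ matrix of values $U_{a,j}(\gamma_b(t),t)$ is the identity at $t_0$, so it is invertible for nearby $t$. For those $t$, a combination of the $U_{a,j}$ with smooth time-dependent coefficients satisfies

$$u(\gamma_a(t),t)=S_{\lambda_a}^{-1}\big(\dot\gamma_a(t)-h_{\lambda_a}(\gamma_a(t),t)\big)\qquad\text{for all }a .$$

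A partition of unity in $t$ gives $u\in\mathcal N_0$ satisfying these equations on all of $I$. □

**Remark 1 (The approximants must grow).** Suppose $u_n\in\mathcal N$ are uniformly bounded and $\operatorname{dist}(u_n^\sharp,v)\to0$ with $v\in\mathcal X$. For a test field $\psi$,

$$\int_I\!\int\psi\cdot(h_\lambda+S_\lambda u_n)\,\rho_\lambda\,dz\,dt=\int\rho_\lambda^0\int_I\psi(\Phi^{u_n,\lambda}_{t,0},t)\cdot\partial_t\Phi^{u_n,\lambda}_{t,0}\,dt\,dz .$$

The paths converge uniformly, and their velocities are locally bounded and converge weakly. Hence $S_\lambda u_n\to v_\lambda$ weakly, so $S_\lambda^{-1}v_\lambda$ does not depend on $\lambda$. Approximating a target that is not itself of FiLM form therefore requires unbounded speeds as $\varepsilon\to0$.

### B.5 Proof of Theorem 2

We use the standard uniqueness argument for a Goursat system. Fix $t$, put $d=u'-u$, and let $\tilde\rho_\lambda$ be the common positive $C^1$ marginals. Proposition 1 gives

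$$\sum_js_{\lambda j}\,\partial_jd_j=-\sum_js_{\lambda j}\,(\partial_j\log\tilde\rho_\lambda)\,d_j\qquad(\lambda=1,\dots,K).$$

Apply a left inverse of $\mathbf S$. Since $d$ has compact support, there is a constant $C$ with $|\partial_jd_j(z)|\le C\max_l|d_l(z)|$ for all $j$ and $z$.

Choose $\beta>C$ and let

$$A=\sup_z\ e^{-\beta(z_1+\dots+z_q)}\max_l|d_l(z)|<\infty .$$

Integrating $\partial_jd_j$ from $-\infty$ along the $j$-th coordinate gives $|d_j(z)|\le(CA/\beta)\,e^{\beta(z_1+\dots+z_q)}$. Hence $A\le CA/\beta$, so $A=0$. □

**Remark 2 (Some condition at infinity is needed).** Take any $K$, positive scales, $g_*=0$, $b_\lambda=0$ and

$$\rho_\lambda\propto\exp\big(-\tfrac12(s_{\lambda2}z_1^2+s_{\lambda1}z_2^2+z_3^2+\dots+z_q^2)\big).$$

The field $u=(z_2,-z_1,0,\dots,0)$ satisfies $\nabla\cdot(\rho_\lambda S_\lambda u)=0$ in every leaf.

### B.6 Proof of Theorem 3

Given tuples $v^1,\dots,v^J$ and probability weights $\alpha_j$, define

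$$D(\lambda,\tau,t,z)=\min_{x\in\mathbb R^p}\sum_j\alpha_j\big|\mathrm{Dec}(\Phi^{v^j,\lambda}_{t,\tau}(z))-x\big|^2 . \tag{7}$$

This is the variance of the forecast target across the $J$ models. Let $\bar D$ be its expectation at $(\lambda,\tau,t,Z_\tau)$ under the reference model.

**Lemma 4 (Scrambling).** *Assume ARM, GPS and $K<q$. For every $\varepsilon>0$ there are $u^1,\dots,u^J\in\mathcal N_0$ and weights such that the tuples $v^j=(u^j)^\sharp$ have $\bar D>(1-\varepsilon)V(0)$.*

*Proof.* Moving each $v^j$ by at most $\eta$ in dist changes $\bar D^{1/2}$ by at most $\eta\operatorname{Lip}(\mathrm{Dec})$. By App. B.4, it therefore suffices to find $v^j\in\mathcal X$. We treat each leaf separately and then take the product of the resulting finite distributions.

Fix a leaf, with baseline $\rho^0$ and reference flow $\Phi_t$ from time zero. Put

$$f_t=\mathrm{Dec}\circ\Phi_t-\int(\mathrm{Dec}\circ\Phi_t)\,\rho^0 .$$

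By ARM, $t\mapsto f_t$ is continuous into $L^2(\rho^0;\mathbb R^p)$, so its image is compact.

**Step 1 (Ergodicity).** Let $G$ be the group generated by the flows of smooth, compactly supported, autonomous fields $X$ with $\nabla\cdot(\rho^0X)=0$. It acts isometrically on $L^2(\rho^0;\mathbb R^p)$. An invariant $f$ satisfies $\int f\,(\rho^0X\cdot\nabla\psi)\,dz=0$ for every such $X$ and every test function $\psi$.

Take $\rho^0X=(\partial_l\varphi)e_j-(\partial_j\varphi)e_l$, where $l\ne j$ and $\varphi=z_l$ near $\operatorname{supp}\psi$. This gives $\int f\,\partial_j\psi=0$ for all $j$ and $\psi$. So invariant functions are constant.

**Step 2 (Averaging over the group).** We use the argument of Alaoglu & Birkhoff (1940). For mean-zero $f$, the closed convex hull of its orbit has a unique element of least norm. That element is invariant and has mean zero, so it is zero. Hence some finitely supported random $R\in G$ makes $Af:=\mathbb E[f\circ R]$ arbitrarily small.

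Such averaging operators are contractions, preserve means, and are closed under composition. Treating the elements of a finite net of $\{f_t\}$ one after another, we obtain for any $\eta>0$ a single $A$ with $\sup_t\|Af_t\|\le\eta$.

**Step 3 (Repeated stirring).** Choose disjoint short time intervals $I_1<\dots<I_n$. Call $(\tau,t)$ *good* if neither time lies in one of them and at least one of them lies in between. With enough equally spaced intervals of small total length, $(\tau,t)$ is good with probability at least $1-\eta$.

Draw independent copies $R_1,\dots,R_n$ of the random map that defines $A$. During $I_k$, run in succession the flows that compose $R_k$, with smooth speeds vanishing near the junctions. Outside the intervals, do nothing. Call the resulting field $X(z,t)$ and its flow $\Xi_{t,\tau}$.

Set $v(\cdot,t)=(D\Phi_t\,X(\cdot,t))\circ\Phi_t^{-1}$. This field is smooth and compactly supported, and the flow of $h_\lambda+v$ is $\Phi_t\circ\Xi_{t,\tau}\circ\Phi_\tau^{-1}$. Since $\Xi$ preserves $\rho^0$, the marginals are unchanged, so $\nabla\cdot(\rho_\lambda v)=0$ by Proposition 1. Only finitely many fields $v$ occur.

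For good $(\tau,t)$, the map $\Xi_{t,\tau}$ is a composition of $r\ge1$ independent copies of $R$. Each copy preserves $\rho^0$, so

$$\int D(\lambda,\tau,t,z)\,\rho_\lambda(z,\tau)\,dz=\|f_t\|^2-\|A^rf_t\|^2\ge\|f_t\|^2-\eta^2 .$$

Averaging over leaves and times gives $\bar D\ge V(0)-\eta^2-\eta\sup_{\lambda,t}\|f_t\|^2$. Finally, $V(0)>0$ because the densities are positive and the decoder is not constant. A small enough $\eta$ proves the lemma. □

**Upper bound on skill for $K<q$.** Take the fields of Lemma 4. The training data and $(\lambda,\tau,t,Z_\tau)$ have the same joint law under all of them, and $V(u^j)=V(0)$. By (7), every forecaster satisfies

$$\sum_j\alpha_jR_N(\hat x,u^j)\ge\bar D>(1-\varepsilon)V(0).$$

So its skill is below $\varepsilon$ for some $j$. All the $u^j$ lie in $\mathcal U_M$ for large $M$, and then $\mathrm{SS}^*(M,N)\le\varepsilon$ for every $N$.

**Lower bounds on skill.** Fix $M$. The quantity $\mathrm{SS}^*(M,N)$ is nondecreasing in $N$, so the inner limit exists. The $C^2$-closure $\overline{\mathcal U}_M$ is compact by Arzelà–Ascoli.

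Let $\mathbb P_u$ be the law of one snapshot, and let $d_{\mathrm{BL}}$ be the bounded-Lipschitz metric. By (2), the law $\mathbb P_u$, the value $V(u)$ and the leaf mean $\bar x_u(\lambda,t)=\mathbb E[\mathrm{Dec}(Z_t)\mid\lambda,t]$ are continuous in $u$, the last in the supremum norm. In particular $\inf V>0$ on $\overline{\mathcal U}_M$, and the laws $\mathbb P_u$ form a tight family.

Partitioning a large compact set into finitely many small cells shows that the empirical law $\hat{\mathbb P}_N$ satisfies $\sup_u\mathbb E\,d_{\mathrm{BL}}(\hat{\mathbb P}_N,\mathbb P_u)\to0$. Let $\hat u$ be the first member of a fixed dense sequence in $\overline{\mathcal U}_M$ that minimises $d_{\mathrm{BL}}(\hat{\mathbb P}_N,\mathbb P_{\hat u})$ to within $1/N$. Then $d_{\mathrm{BL}}(\mathbb P_{\hat u},\mathbb P_u)\to0$ in probability, uniformly in $u$.

Now let $\Gamma$ be a continuous map from $\overline{\mathcal U}_M$ to a normed space, and suppose $\Gamma(u)$ depends only on $\mathbb P_u$. By compactness, $\Gamma$ is bounded and is uniformly continuous as a function of $\mathbb P_u$. Hence

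$$\sup_u\mathbb E\|\Gamma(\hat u)-\Gamma(u)\|^2\to0 .$$

The law $\mathbb P_u$ determines every marginal, by continuity in time. We apply the display in two ways.

- For any $K$, take $\Gamma(u)=\bar x_u$. The forecast $\bar x_{\hat u}(\lambda,t)$ has risk $V(u)+o(1)$ uniformly, so the inner limit is at least zero.
- For $K\ge q$, Theorem 2 allows $\Gamma(u)=u$. By (2), the forecast $\mathrm{Dec}(\Phi^{\hat u,\lambda}_{t,\tau}(Z_\tau))$ has risk tending to zero uniformly, so the inner limit is one.

Together with the upper bound, this proves Theorem 3. □

### B.7 Proof of Theorem 4

We may assume $\varepsilon<1$. Choose $\gamma>1$ with $a<1/(\gamma(q+1))$. A function is *Gevrey* of order $\gamma$ if locally $|\partial^\nu f|\le C^{|\nu|+1}(\nu!)^\gamma$ for all multi-indices $\nu$. We use three standard facts (see Rodino, 1993, Ch. 1):

- The class contains all analytic functions and contains compactly supported mollifiers.
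- It is closed under differentiation, products, and composition with analytic maps.
- Its periodic members have Fourier coefficients $O(e^{-c|k|^{1/\gamma}})$ for some $c>0$.

Constants below do not depend on $m$ or $N$.

**Step 1 (Gevrey alternatives).** Take $u^1,\dots,u^J$ from Lemma 4, with $\bar D>(1-\varepsilon/2)V(0)$. Each is a finite sum of fields $P\varphi$. Convolve each $\varphi$ with a Gevrey mollifier of small support. The fields remain in $\mathcal N_0$, and by (2) the strict inequality persists. Each $u^j$ is now the restriction of a compactly supported Gevrey field on $\mathbb R^{q+1}$.

**Step 2 (Network approximation).** In the variable $y=(\tanh z_1,\dots,\tanh z_q,\tanh t)$, each $u^j$ is Gevrey with compact support in $(-1,1)^{q+1}$. Substituting $y_l=\cos\theta_l$ shows that its Chebyshev coefficients are $O(e^{-c|k|^{1/\gamma}})$. Fixed-order derivatives of Chebyshev polynomials grow polynomially in the degree. So truncation at degree $n$ in each variable has error $O(e^{-c'n^{1/\gamma}})$ in $C^3([-1,1]^{q+1})$.

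Following Mhaskar (1996), choose $\beta$ at which neither $\tanh$ nor any of its derivatives vanishes. Only countably many points are excluded. Then

$$y^\nu=\frac{\partial_w^\nu\tanh(w\cdot y+\beta)\big|_{w=0}}{\tanh^{(|\nu|)}(\beta)} .$$

Replace the derivatives in $w$ by forward differences on the grid $\eta\{0,\dots,n\}^{q+1}$, and let $\eta\to0$. This shows that every polynomial of degree at most $n$ in each variable is a $C^3$-limit of networks with $(n+1)^{q+1}$ units.

Take $n=\lfloor m^{1/(q+1)}\rfloor-1$. Since $\tanh$ has bounded derivatives, we obtain $\tilde u^j\in\mathrm{Net}_m$ with

$$\|\tilde u^j-u^j\|_{C^3(\mathbb R^q\times I)}\le\varepsilon_m:=C\exp\big(-c''m^{1/(\gamma(q+1))}\big).$$

In particular, the $\tilde u^j$ are bounded in $C^3$ independently of $m$.

**Step 3 (Indistinguishability).** The model $u^j$ has marginals $\rho_\lambda$. Apply Proposition 1 to the models $u^j$ and $\tilde u^j$. By the integrability of $\nabla\rho_\lambda$, the marginals under $\tilde u^j$ are within $C\varepsilon_m$ of $\rho_\lambda$ in $L^1$, uniformly in time.

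Let $\mathbb Q_j$ be the joint law of the training data and $(\lambda,\tau,t,Z_\tau)$ under $\tilde u^j$, and let $\mathbb Q$ be the same law under the reference model. Then $\|\mathbb Q_j-\mathbb Q\|_1\le C(N+1)\varepsilon_m$. This tends to zero uniformly over $N\le\exp(m^a)$. Since $J$ is fixed, the measure $\mathbb Q_{\min}$, whose density is the minimum of those of the $\mathbb Q_j$, also satisfies $\|\mathbb Q_{\min}-\mathbb Q\|_1\to0$.

**Step 4 (Risk).** Let $\tilde D$ be the function (7) for the tuples $(\tilde u^j)^\sharp$. By (2), all their flows stay within a fixed distance of the reference flow. So $\tilde D$ is uniformly bounded, and it converges uniformly to $D$ as $m\to\infty$. For every forecaster,

$$\sum_j\alpha_jR_N(\hat x,\tilde u^j)\ \ge\ \int\tilde D\,d\mathbb Q_{\min}\ =\ \bar D-o(1),$$

where the error does not depend on the forecaster. Also $V(\tilde u^j)\to V(u^j)=V(0)$, again by (2). Hence, for all large $m$, some $j$ has $R_N(\hat x,\tilde u^j)\ge(1-\varepsilon)V(\tilde u^j)$. □
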